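# Two Halfspaces Are Not Properly Learnable with Queries: A Local vs. Global Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A single halfspace over $\{0,1\}^n$ can be properly learned with polynomially many queries. For three or more halfspaces, efficient proper learning from membership and equivalence queries has been known since the 1990s to imply NP = coNP. We settle the case of two halfspaces, and remove the complexity assumption: properly learning an intersection of two halfspaces takes $2^{\Omega(n)}$ queries. For $k\le n^{1/100}$ halfspaces, $n^{\Omega(k)}$ queries are needed even if hypotheses may have $2^{n^{\Omega(1)}}$ facets. We also prove that (i) weak PAC learning of two halfspaces by any function of constantly many halfspaces is NP-hard even with membership queries; (ii) if one-way functions exist, membership queries do not help to learn two halfspaces with any kind of hypothesis; and (iii) recognizing intersections of $k$ halfspaces is $\Sigma_2^P$-complete for every fixed $k\ge2$. The proofs build on the subset-sum construction with which Bassan, Amir and Katz separated local from global explanations of linear models.

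## 1 Introduction

Intersections of two halfspaces are among the simplest neural networks with a hidden layer. Fitting one to data is NP-hard (Blum & Rivest, 1992), and a natural response is to let the learner ask questions. A *membership query* is local: it asks for the label of one input. An *equivalence query* is global: it asks whether a hypothesis is correct everywhere. Membership queries are known to be useful when they may be real vectors (Baum, 1991; Kwek & Pitt, 1998), and when Boolean inputs follow a product distribution (Gopalan et al., 2012).

On the Boolean cube with no distributional assumption, the picture is incomplete. One halfspace is properly learnable from polynomially many equivalence queries (Maass & Turán, 1994a). Aizenstein et al. (1998) proved that $k\ge3$ halfspaces are not properly learnable in polynomial time from both query types, unless NP = coNP. Their theorem omits $k=2$, and it does not bound the number of queries for any $k$. To our knowledge, both questions have remained open.

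Our starting point is a result about interpretability. Bassan, Amir & Katz (2024) showed that sufficient reasons for a perceptron are easy to compute locally but coNP-hard globally. They give one feature a small weight and let the other weights encode a subset-sum instance. That feature then matters only at solutions of the instance. With *two* perceptrons, an entire classifier can be hidden in the same way. The designer of the instance then decides where a local query can be informative.

**Our contributions.** We use this idea to obtain three groups of results.

1. **Exact learning.** Two halfspaces require $2^{\Omega(n)}$ membership and proper equivalence queries. The bound remains superpolynomial for hypotheses with $o(n/\log^2n)$ facets. For any growing number of halfspaces, it is superpolynomial even for hypotheses with $2^{n^{\Omega(1)}}$ facets.
2. **PAC learning.** The NP-hardness theorem of Khot & Saket (2011) remains true on the cube when membership queries are allowed. For unrestricted hypotheses, an efficient learner with queries yields one without them, if one-way functions exist.
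3. **Recognition.** Deciding whether a CNF formula is an intersection of $k$ halfspaces is $\Sigma_2^P$-complete for each $k\ge2$. This closes the gap left by Hegedüs & Megiddo (1996).

The main obstacle is that hiding a classifier introduces auxiliary features, which a hypothesis may exploit. We give two constructions that prevent this. Short proofs appear in the text. The others are outlined there and given in full in the appendix.

## 2 Preliminaries

**Complexity Classes.** We use NP, coNP, RP and $\Sigma_2^P$ in their standard sense. One-way functions are assumed to be secure against polynomial-size circuits. Logarithms are in base two.

**Setting.** A halfspace is a set $\{x: w\cdot x\le\theta\}$, and it *excludes* the points outside it. We identify sets with their indicator functions. On $\{0,1\}^n$, let $\mathcal I_k$ be the class of intersections of at most $k$ halfspaces. Let $\mathcal F_k$ be the class of all Boolean functions of at most $k$ halfspaces, represented by weights and a truth table. Integer weights with $O(n\log n)$ bits always suffice (Muroga, 1971). By complementation, our results also hold for unions.

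**Exchanges.** If two finitely supported distributions have the same mean, no halfspace contains the support of one and excludes the whole support of the other. In particular, when $y+y'=p+p'$, no halfspace contains $p,p'$ and excludes $y,y'$.

## 3 Local and Global Query Forms

**Exact Learning.** For a target $c$, a membership query at $x$ returns $c(x)$. An equivalence query at $h$ either confirms that $h=c$ or returns a point where they differ (Angluin, 1988).

> **EXACT$(k,K)$**
>
> **Input:** Membership queries to $c\in\mathcal I_k$, and equivalence queries with hypotheses in $\mathcal I_K$.
>
> **Output:** The function $c$, with probability at least $2/3$, for every choice of counterexamples.

Proper learning is the case $K=k$. We count queries only, and allow unlimited computation.

**PAC Learning.** Here the learner must run in time polynomial in $n$ and $1/\varepsilon$. We write $\mathrm{err}_D(h)$ for the error of $h$ on a distribution $D$ of labeled examples.

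> **PAC$(k)$**
>
> **Input:** $\varepsilon>0$, and examples from an arbitrary distribution on $\{0,1\}^n$, labeled by $c\in\mathcal I_k$.
>
> **Output:** A circuit with error at most $\varepsilon$, with probability at least $2/3$.

In **MQ-PAC$(k)$**, the learner may also make membership queries.

**Recognition.** Finally, the model may be given explicitly.

> **REC$(k)$**
>
> **Input:** A CNF formula $f$.
>
> **Output:** *Yes* if $f\in\mathcal I_k$, and *No* otherwise.

## 4 Properties of Gated Classifiers

### 4.1 Hiding a Classifier Behind a Subset Sum

A *gate* is a set $G=\{x\in\{0,1\}^n:Bx=b\}$, where $B$ and $b$ are integral.

**Lemma 1.** *Let $G$ be a gate, $\pi:\mathbb R^n\to\mathbb R^d$ an affine map, and $P\subseteq\mathbb R^d$ an intersection of $k\ge2$ halfspaces. Then $\{x\in G:\pi(x)\in P\}\in\mathcal I_k$.*

*Proof.* Take an integer $R$ exceeding every $|(Bx-b)_i|$ on the cube, and put $\Gamma(x)=\sum_iR^i(Bx-b)_i$. This integer vanishes exactly on $G$, because a first nonzero term, of index $i$, is not divisible by $R^{i+1}$.

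Write $\pi(x)\in P$ as $\ell_1(x),\dots,\ell_k(x)\le0$, and take $W$ exceeding every $|\ell_j(x)|$ on the cube. Replace the first two inequalities by
$$\ell_1+W\Gamma\le0,\qquad \ell_2-W\Gamma\le0 .$$
Nothing changes on $G$. Outside $G$, one of these two inequalities fails. ∎

Gates can express any efficient computation, by a standard encoding.

**Lemma 2.** *Given a circuit, one can construct a gate, with linearly many features, whose projection to the circuit's inputs is a bijection onto the accepted inputs.*

*Proof.* Use NAND nodes. For bits $a,b,c$, the equation $a+b+2c=2+t$ has a solution $t\in\{0,1\}$ exactly when $c=\mathrm{NAND}(a,b)$, and that solution is unique. Impose one such equation per node, and set the output to $1$. ∎

We call the point above an accepted input its *tableau*. Similarly, we introduce a *product bit* $c=ab$ by the equation $a+b=2c+t$, with a *slack bit* $t$.

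### 4.2 Local Agreement without a Global Representation

Our query bounds come from functions that look like members of $\mathcal I_k$ on every small set of inputs, but have no small global representation.

**Definition 1.** A function $f:\{0,1\}^n\to\{0,1\}$ is a *$(k,K,\eta)$-decoy* if $f\notin\mathcal I_K$ and there is a distribution over $c\in\mathcal I_k$ such that $\Pr[c(x)\ne f(x)]\le\eta$ for every $x$.

**Proposition 1.** *There is a constant $\kappa>0$ such that, for all large $n$ and $2\le K\le\kappa n/\log^2n$, a $(2,K,\eta)$-decoy exists with $\eta=\frac13\,2^{-\kappa n/(K\log K)}$.*

**Proposition 2.** *For all large $n$, $2\le k\le n^{1/100}$ and $K\le2^{n^{1/100}}$, a $(k,K,\eta)$-decoy exists with $\eta=\frac13\,n^{-k/100}$.*

*Proof Sketch.* A point of the gate describes a chain that starts at a long vector, and repeatedly perturbs it and optionally negates it. The label is the parity of the number of negations. The two ends nearly cancel exactly when this parity is odd, so random slabs predict the label.

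Two even chains with nearly opposite starting vectors can be cut and rejoined into two odd chains. A representation by $K$ halfspaces therefore gives a $K$-coloring that separates all nearly opposite vectors. The Borsuk–Ulam theorem rules this out in Proposition 1, and concentration of measure rules it out in Proposition 2. See Appendices A–C.

### 4.3 Making Auxiliary Features Useless

A gate can restrict queries to a known data set. However, a tableau that certifies membership in the data set may reveal the label. We prevent this by placing it among independent tableaux.

**Proposition 3.** *Let $D$ be a distribution on $\{0,1\}^d\times\{0,1\}$, given as a table, and let $Z$ be the set of points in its support. For each fixed $T$, one can construct in polynomial time a gate $G$, a linear map $\pi$, and the table of a distribution $D'$ on $G\times\{0,1\}$ such that:*

1. *$\pi(G)\subseteq Z$, and $(\pi(x),y)\sim D$ when $(x,y)\sim D'$;*
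2. *for every $h\in\mathcal F_K$ on the new cube, some $h'\in\mathcal F_K$ on $\{0,1\}^d$ satisfies*
$$\mathrm{err}_D(h')\le\mathrm{err}_{D'}(h)+2K/\sqrt T .$$

The proof, in Appendix D, uses the Littlewood–Offord inequality.

## 5 The Complexity of Learning with Queries

Table 1 compares our results with earlier ones.

| Problem | Previously known | This paper |
|---|---|---|
| EXACT$(2,2)$ | Hard without membership queries, if NP ≠ RP | $2^{\Omega(n)}$ queries |
| EXACT$(k,k)$, fixed $k\ge3$ | Superpolynomial time, if NP ≠ coNP | $2^{\Omega(n)}$ queries |
| Weakly learning $\mathcal I_2$ by $\mathcal F_K$, fixed $K$ | NP-hard without queries | NP-hard with queries |
| MQ-PAC$(k)$, fixed $k\ge2$ | Efficient for product distributions | Equivalent to PAC$(k)$, given one-way functions |
| REC$(k)$, fixed $k\ge2$ | coNP-hard; also NP-hard for $k\ge3$ | $\Sigma_2^P$-complete |

*Table 1: Intersections of halfspaces on the Boolean cube.*

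### 5.1 The Exact Case

**Theorem 1.** *For all large $n$ and $2\le K\le\kappa n/\log^2n$, EXACT$(2,K)$ requires at least $2^{\kappa n/(K\log K)}$ queries. In particular, properly learning $\mathcal I_k$ requires $2^{\Omega(n)}$ queries for every fixed $k\ge2$.*

**Theorem 2.** *For all large $n$, $2\le k\le n^{1/100}$ and $k\le K\le2^{n^{1/100}}$, EXACT$(k,K)$ requires at least $n^{k/100}$ queries.*

Thus polytopes cannot be learned by polytopes with polynomially many queries, whatever polynomial increase in size is allowed. In contrast, the halving algorithm needs only $O(kn^2)$ equivalence queries when its hypotheses are unrestricted.

Both theorems follow from Propositions 1 and 2 and the next lemma. It is a randomized form of the certificate argument of Hegedüs (1995) and Hellerstein et al. (1996).

**Lemma 3.** *If $k\le K$ and a $(k,K,\eta)$-decoy $f$ exists, then EXACT$(k,K)$ requires at least $2/(3\eta)-1$ queries.*

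*Proof.* For each function $h\ne f$, fix a point $x_h$ where $h$ and $f$ differ. Draw the target $c$ as in Definition 1. The teacher answers an equivalence query at $h$ with $x_h$ whenever that is a valid counterexample.

Fix the coins of a learner that makes at most $Q$ queries. Consider its run, cut off after $Q$ queries, when all answers come from $f$. No equivalence query succeeds, since $f\notin\mathcal I_K$. Collect the queried points and the counterexamples. If the run outputs some $h\ne f$, add $x_h$.

With probability at least $1-(Q+1)\eta$, the target agrees with $f$ on all these points. The real run then coincides with this one. Its output, if any, is wrong: it either equals $f\notin\mathcal I_k$ or differs from $c$ at $x_h$. Averaging over the coins gives $(Q+1)\eta\ge2/3$. ∎

### 5.2 The Approximate Case

**Theorem 3.** *Fix $K\ge1$ and $0<\gamma<1/2$. Unless NP = RP, no polynomial-time algorithm solves MQ-PAC$(2)$ for $\varepsilon=1/2-\gamma$ with hypotheses in $\mathcal F_K$.*

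*Proof Sketch.* Apply Proposition 3 to the hard distributions of Ghoshal & Saket (2019). Every membership query can then be answered from the table. See Appendix E.

**Theorem 4.** *Assume that one-way functions exist, and fix $k\ge2$. Then MQ-PAC$(k)$ is solvable in polynomial time if and only if PAC$(k)$ is.*

*Proof Sketch.* Following Angluin & Kharitonov (1995), we sign every example. The gate verifies signatures without increasing the number of halfspaces. A query that reveals a new label is then a forgery. See Appendix F.

Random examples can simulate equivalence queries (Angluin, 1988). Under the same assumption, even an *improper* polynomial-time exact learner for $\mathcal I_2$ would therefore solve PAC$(2)$ in polynomial time. The best algorithm we know for that problem takes time $2^{\tilde O(\sqrt n)}$ (Alman et al., 2026).

### 5.3 The White-Box Case

REC$(1)$ is coNP-complete (Hegedüs & Megiddo, 1996). A second halfspace raises the complexity by a full level.

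**Theorem 5.** *REC$(k)$ is $\Sigma_2^P$-complete for every fixed $k\ge2$.*

*Proof Sketch.* A gate lists the exponentially many edges of a hypergraph on polynomially many vertices. Exchanges force two halfspaces to define one two-coloring that splits every edge. See Appendix G.

## 6 Related Work

Hardness for two halfspaces without membership queries is due to Blum & Rivest (1992), Alekhnovich et al. (2008), Khot & Saket (2011) and Ghoshal & Saket (2019). Maass & Turán (1994b) gave a lower bound for two halfplanes on a grid with equivalence queries alone. NP-hardness of PAC learning with membership queries is known for DNF formulas (Feldman, 2009) and decision trees (Koch et al., 2023).

Lemma 1 extends the perceptron construction of Bassan et al. (2024). Merging several equations into one is classical; see Hansen & Podolskii (2010). Chen & Patel (2022) also hide examples near a hyperplane, to prove lower bounds for testing one halfspace.

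Exchange arguments are standard in threshold logic (Muroga, 1971), and are close to the hiding sets of Kaibel & Weltge (2015). The coloring obstructions that we use are those of Borsuk graphs (see Matoušek, 2003) and their high-dimensional variants (Feige et al., 2004). Our chain construction realizes these graphs through a total Boolean function that stays locally consistent with few halfspaces.

## 7 Conclusion

The construction that makes a perceptron hard to explain globally also makes two perceptrons hard to learn from local queries. It settles their proper exact learnability on the cube, extends their PAC hardness to membership queries, and determines the complexity of recognizing them.

Three limitations remain. Our targets use exponentially large weights. For constant $k$, we do not exclude polynomially many queries with hypotheses that have polynomially many facets. Finally, Theorem 4 is an equivalence, and does not decide whether PAC$(2)$ is tractable.

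# Appendix

**Appendix A** defines the chain construction. **Appendices B–D** prove Propositions 1–3. **Appendices E–G** prove Theorems 3–5.

## A The Chain Construction

Fix positive integers $q,r,M$, a set $U\subseteq\mathbb Z^r\cap[-M,M]^r$ with $U=-U$ and $0\notin U$, and a matrix $A\in\mathbb Z^{r\times N}$. Put
$$E=\{A\lambda:\lambda\in\{-1,0,1\}^N\}.$$

A *block* is the tableau of a circuit that accepts the pairs $(a,b)$ with $a\in U$ and $b=\pm a$. Coordinates are written in binary after adding $M$, so $a$ and $b$ are affine functions of the block. The *sign* of the block is $+1$ if $b=a$, and $-1$ otherwise.

A *chain* consists of blocks $(a_0,b_0),\dots,(a_q,b_q)$ and *links* $(e_j,e'_j)\in\{0,1\}^N\times\{0,1\}^N$ such that
$$a_j-b_{j-1}=A(e_j-e'_j),\qquad j=1,\dots,q.$$
The chains form a gate $G$. If $U$ has a circuit of size $S$, the number of features is $O(q(S+r\log M+N))$.

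For a chain $x$, let $\tau(x)$ be the product of its signs, and let $\pi(x)=a_0+b_q$. Since $E=-E$, following the chain gives
$$\pi(x)=(1+\tau(x))\,a_0+\Delta,\qquad\text{where $\Delta$ is a sum of $q$ elements of $E$.}\tag{1}$$
Define $f(x)=1$ if and only if $x\in G$ and $\tau(x)=-1$.

**Lemma 4.** *If $f\in\mathcal I_K$ and $K<2^q$, then $U$ has a $K$-coloring in which $u+u'\notin E$ whenever $u$ and $u'$ have the same color.*

*Proof.* Let $\Omega=\{\pm1\}\times\{0,1\}$. Given $u\in U$ and $\omega=(\chi_j,\beta_j)_{j=1}^q\in\Omega^q$, put $\chi_0=\chi_{q+1}=1$, and define a chain $y(u,\omega)$ by
$$(a_j,b_j)=(\chi_ju,\ \chi_{j+1}u),\qquad e_j=e'_j=\beta_j\mathbf 1 .$$
Its signs multiply to $+1$, so one of the $K$ halfspaces excludes it. Color $u$ by a halfspace that excludes $y(u,\omega)$ for at least $4^q/K$ patterns $\omega$.

Suppose that $u$ and $u'$ both have color $H$, and that $u+u'=A\lambda$ with $\lambda\in\{-1,0,1\}^N$. Let $X,X'\subseteq\Omega^q$ be their sets of patterns excluded by $H$.

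We claim that there are $\omega\in X$, $\omega'\in X'$ and $j$ with
$$(\chi'_j,\beta'_j)=(-\chi_j,\ 1-\beta_j).$$
Otherwise, for every $j$, the projections of $X$ and $X'$ to coordinate $j$ have sizes that sum to at most $4$. The product of these two sizes is then at most $4$. Hence $|X||X'|\le4^q<(4^q/K)^2$, a contradiction.

Write $y=y(u,\omega)$ and $y'=y(u',\omega')$. Choose $e,e'\in\{0,1\}^N$ with $e-e'=-\chi_j\lambda$. Form two new points:

- $p$ agrees with $y$ before link $j$ and with $y'$ after it, and has link $j$ equal to $(e,e')$;
- $p'$ agrees with $y'$ before link $j$ and with $y$ after it, and has link $j$ equal to $(\mathbf 1-e,\mathbf 1-e')$.

In $p$, we have $a_j-b_{j-1}=-\chi_j(u+u')=A(e-e')$. In $p'$, both sides are negated. Thus both points are chains. The signs of each multiply to $\chi_j\chi'_j=-1$, so both lie in $H$.

Finally, $p+p'=y+y'$. This is immediate outside link $j$, and on link $j$ both sums are all ones. Since $H$ excludes $y$ and $y'$, we have a contradiction. ∎

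Adding features that $f$ ignores preserves the decoy property. It therefore suffices below to use *at most* $n$ features.

## B Proof of Proposition 1

Take $r=K$, $q=\lfloor\log K\rfloor+1$, $M=2^m$, $A=I_r$, and $U=\{u\in\mathbb Z^r:\|u\|_\infty=M\}$. Then $E=\{-1,0,1\}^r$, and the construction uses at most $Cqrm$ features for an absolute constant $C\ge1$.

Set $m=\lfloor n/(Cqr)\rfloor$ and $\kappa=1/(16C)$. The assumption on $K$ gives $qr\le2K\log K\le n$ and $m\ge4\log n$.

**No global representation.** We use the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem: if $r$ closed sets cover the sphere in $\mathbb R^r$, one of them contains an antipodal pair (Matoušek, 2003). By radial projection, the same holds for the boundary of $[-M,M]^r$.

Suppose that $f\in\mathcal I_K$, and take the coloring of Lemma 4. For each color, form the closed set of boundary points within $\ell_\infty$-distance $1/2$ of a point of that color. Rounding shows that these sets cover the boundary. An antipodal pair in one of them gives equally colored $u,u'$ with $\|u+u'\|_\infty\le1$. Thus $u+u'\in E$, a contradiction.

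**Local agreement.** Draw $g$ uniformly from $[-1,1]^r$, and let
$$c=\{x\in G:|g\cdot\pi(x)|\le qr\}.$$
By Lemma 1, $c\in\mathcal I_2$. It agrees with $f$ outside $G$.

If $\tau(x)=-1$, then (1) gives $\|\pi(x)\|_\infty\le q$, so $c(x)=1$. If $\tau(x)=1$, some coordinate of $\pi(x)$ has absolute value at least $2M-q\ge M$. Conditioning on the other coordinates of $g$ gives
$$\Pr[c(x)=1]\le\frac{qr}{M}\le\tfrac13\,2^{-m/2}\le\tfrac13\,2^{-\kappa n/(K\log K)}.\qquad∎$$

## C Proof of Proposition 2

Let $q\ge64$ be a power of four, and set
$$r=q^{16},\qquad M=\frac{r^{7/4}}{4\sqrt q},\qquad U=\{u\in\mathbb Z^r:\|u\|_\infty\le M,\ \|u\|_2\ge M/2\}.$$
Let $\Phi$ be an $r\times r$ Hadamard matrix, so its entries are $\pm1$ and $\Phi\Phi^{\top}=rI$. Let $A$ consist of $2r$ copies of $I_r$ and $\sqrt r$ copies of $\Phi$, placed side by side. Then
$$E=\{\lambda+\Phi\mu:\ \lambda,\mu\in\mathbb Z^r,\ \|\lambda\|_\infty\le2r,\ \|\mu\|_\infty\le\sqrt r\}.$$

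The construction uses $O(qr^2)=O(q^{33})$ features, so we may take $q=\Theta(n^{1/33})$. For large $n$, this gives $K<2^q$, $k\le\sqrt q$ and $q^{1/3}\ge2n^{1/100}$.

**Lemma 5.** *Every element of $E$ has Euclidean norm at most $\rho:=3r^{3/2}$. Every integer vector of Euclidean norm at most $2r^{5/4}$ belongs to $E$.*

*Proof.* The first claim follows from $\|\lambda\|_2\le2r^{3/2}$ and $\|\Phi\mu\|_2\le r^{3/2}$.

For the second, every $g\in\mathbb R^r$ satisfies
$$r\|g\|_2^2=g^\top\Phi(\Phi^\top g)\le\|g\|_1\|\Phi^\top g\|_1 .$$
By the AM–GM inequality, the convex body $r[-1,1]^r+\sqrt r\,\Phi[-1,1]^r$ has support function
$$r\|g\|_1+\sqrt r\,\|\Phi^\top g\|_1\ge2r^{5/4}\|g\|_2 .$$
It therefore contains the ball of radius $2r^{5/4}$.

Write an integer vector $z$ in this ball as $\lambda+\Phi\mu$, with real vectors satisfying $\|\lambda\|_\infty\le r$ and $\|\mu\|_\infty\le\sqrt r$. Round $\mu$ to a nearest integer vector $\mu'$. Then $\|\mu'\|_\infty\le\sqrt r$, and $z-\Phi\mu'$ is integral with $\ell_\infty$-norm at most $3r/2$. ∎

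**No global representation.** We use concentration on the unit sphere in $\mathbb R^r$: the points at distance more than $t$ from a set of measure at least $1/2$ have measure at most $2e^{-t^2r/2}$ (Matoušek, 2002, Theorem 14.1.1).

Let $X$ be a nonempty closed subset of the unit sphere, and let $t$ be its distance from $-X$. By symmetry, the points that are at least as close to $-X$ as to $X$ have measure at least $1/2$. All of them are at distance at least $t/2$ from $X$. Hence
$$\text{measure}(X)\le2e^{-t^2r/8}.\tag{2}$$

Suppose that $f\in\mathcal I_K$, and take the coloring of Lemma 4. For each color, consider the unit vectors $v$ such that $Mv$ is within distance $\sqrt r/2$ of a point of that color. Rounding shows that these closed sets cover the sphere. One of them has measure greater than $2^{-q}$, and for this set (2) gives $t\le4\sqrt{q/r}$. There are therefore equally colored $u,u'$ with
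$$\|u+u'\|_2\le Mt+\sqrt r\le2r^{5/4}.$$
By Lemma 5, $u+u'\in E$, a contradiction.

**Local agreement.** Draw independent standard Gaussian vectors $g_1,\dots,g_{\lfloor k/2\rfloor}$. Put $\theta=2q^{3/2}\rho$ and
$$c=\{x\in G:|g_i\cdot\pi(x)|\le\theta\text{ for all }i\}.$$
By Lemma 1, $c\in\mathcal I_k$. It agrees with $f$ outside $G$.

If $\tau(x)=-1$, then $\|\pi(x)\|_2\le q\rho$. The Gaussian tail bound and $k\le\sqrt q$ give
$$\Pr[c(x)=0]\le ke^{-2q}\le q^{-k/2}.$$

If $\tau(x)=1$, then $\|\pi(x)\|_2\ge M-q\rho\ge M/2$. The standard normal density is below $1/2$, so each slab contains $\pi(x)$ with probability at most $2\theta/M=48/q^2\le1/q$.

In both cases the error probability is at most
$$q^{-\lfloor k/2\rfloor}\le q^{-k/3}\le\tfrac13\,n^{-k/100}.\qquad∎$$

## D Proof of Proposition 3

**Construction.** A point of $G$ has $T$ slots. Slot $j$ contains:

- the tableau, on input $z_j$, of a circuit that accepts exactly $Z$;
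- a selector bit $s_j$;
- the product bits $s_jz_{j,i}$ and their slack bits.

We impose $\sum_js_j=1$. The map $\pi(x)=\sum_js_jz_j$ is linear in the product bits.

To sample $D'$, fill the slots with independent examples from $D$, select a uniform index $J$, and use the label of example $J$. For fixed $T$, the resulting table has polynomial size. Item 1 is immediate.

**One halfspace.** Changing $s_j$ from $0$ to $1$ leaves the tableau unchanged. It changes the product bits from $0$ to $z_j$, and their slack bits from $z_j$ to $\mathbf 1-z_j$. Hence every halfspace, restricted to $G$, has the form
$$L_J(z_J)+\sum_{j=1}^TB_j(z_j)\le\theta,\tag{3}$$
where the $L_j$ are affine and the $B_j$ are arbitrary functions. Draw a fresh point $z'$ from $D$, and compare (3) with
$$L_J(z_J)+B_J(z')+\sum_{j\ne J}B_j(z_j)\le\theta.\tag{4}$$

We show that (3) and (4) disagree with probability at most $2/\sqrt T$. Generate the points from independent pairs $(z_j^0,z_j^1)$ of draws and independent uniform bits $\xi_j$. Put $z_j=z_j^{\xi_j}$ for $j\ne J$, and put $z_J=z_J^1$ and $z'=z_J^0$.

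Condition on the pairs. Let $\delta_j=B_j(z_j^1)-B_j(z_j^0)$, and order the indices by decreasing $|\delta_j|$. Now condition also on $J$, and suppose that it is the $t$-th index in this order. Disagreement requires $\sum_{j\ne J}\xi_j\delta_j$ to lie in a fixed half-open interval of length $|\delta_J|$. This is impossible if $\delta_J=0$.

Otherwise, fix all bits except those of the first $t-1$ indices, and complement the bits with negative coefficients. The assignments that land in the interval form an antichain. By Sperner's theorem, as in Erdős (1945), their probability is at most
$$2^{-(t-1)}\binom{t-1}{\lfloor (t-1)/2\rfloor}\le\frac1{\sqrt t}.$$
Averaging over $J$ gives $\frac1T\sum_{t\le T}t^{-1/2}\le2/\sqrt T$.

**Several halfspaces.** Replace all $K$ halfspaces of $h$ in this way, using the same $z'$. For fixed $J$, $z'$ and $(z_j)_{j\ne J}$, the result is a member of $\mathcal F_K$ in the variable $z_J$. Conditioned on these values, the $J$-th labeled example still has distribution $D$. By a union bound, the expected error of this hypothesis is at most $\mathrm{err}_{D'}(h)+2K/\sqrt T$. Some choice of the fixed values does at least as well. ∎

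## E Proof of Theorem 3

Ghoshal & Saket (2019) prove that, for all constants $K$ and $\nu>0$, it is NP-hard to distinguish the following cases for a given distribution $D$ on $\{0,1\}^d\times\{0,1\}$:

- *Yes:* a two-term DNF classifies every example correctly.
- *No:* every member of $\mathcal F_K$ has error at least $1/2-\nu$.

Take $\nu=\gamma/4$ and complement the labels. In the Yes case, some $c\in\mathcal I_2$ now has zero error. Reject if a point occurs with both labels. Otherwise, apply Proposition 3 with $T=\lceil(8K/\gamma)^2\rceil$.

Run the learner on examples from $D'$, stopping at its time bound. Answer a membership query at $x\notin G$ with $0$. Answer one at $x\in G$ with the table's label for $\pi(x)\in Z$. Accept if the learner outputs a member of $\mathcal F_K$ with error at most $1/2-\gamma$ on $D'$. This error can be computed from the table.

In the Yes case, all examples and answers agree with $\{x\in G:c(\pi(x))=1\}$, which is in $\mathcal I_2$ by Lemma 1. We therefore accept with constant probability. In the No case, Proposition 3 shows that every member of $\mathcal F_K$ has error at least $1/2-\gamma/2$ on $D'$, so we never accept. Thus NP = RP. ∎

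## F Proof of Theorem 4

One direction is immediate. For the other, let $L$ solve MQ-PAC$(k)$. By repetition and validation, we may assume that it fails with probability at most $1/10$.

One-way functions yield a stateless signature scheme that is existentially unforgeable under chosen-message attacks (Rompel, 1990; Goldreich, 2004). We use the standard form in which verification is deterministic, honest signatures always verify, and signatures are padded to a fixed length.

**The learner.** Let $c\in\mathcal I_k$ be a target on $\{0,1\}^d$, and let $D$ be its distribution of labeled examples. Generate keys with security parameter $\lambda=\max(d+\lceil1/\varepsilon\rceil,\lambda_0)$, where the constant $\lambda_0$ is chosen below.

Let $G$ be the gate of tableaux of the verifier on pairs $(z,\sigma)$, and let $\pi$ return the message $z$. By Lemma 1,
$$c'=\{x\in G:c(\pi(x))=1\}\in\mathcal I_k.$$
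Let $D'$ be obtained from $D$ by signing the point and taking the tableau.

Draw in advance as many examples as $L$ could request, sign them, and run $L$ with error parameter $\varepsilon/10$. Treat a membership query at $x$ as follows:

1. If $x\notin G$, answer $0$.
2. If $x\in G$ and $\pi(x)$ is a sampled point, answer with its label.
3. Otherwise, abort.

Until it aborts, this is an exact simulation of $L$ on $c'$ and $D'$. If $L$ returns $h$, draw fresh signing coins and fix them. Output the circuit that signs $z$ with these coins and applies $h$ to the tableau.

**Aborts are rare.** An aborting query contains a valid signature on a message that was never signed. Suppose that, for infinitely many $\lambda$, some instance with $d+\lceil1/\varepsilon\rceil\le\lambda$ aborts with probability above $1/10$. For each such $\lambda$, fix a labeled sample for which the abort probability remains above $1/10$. The sample is independent of the keys and has polynomial size. Hardwiring it, together with $d$ and $\varepsilon$, gives a polynomial-size forger. This contradicts security, so some $\lambda_0$ makes the abort probability at most $1/10$ for all instances.

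**Accuracy.** Averaged over the final signing coins, the output has error $\mathrm{err}_{D'}(h)$. If this is at most $\varepsilon/10$, Markov's inequality shows that the output has error above $\varepsilon$ with probability at most $1/10$. The total failure probability is at most $3/10$. ∎

## G Proof of Theorem 5

**Membership.** Guess $k$ halfspaces with polynomially many bits, and check all inputs universally.

**A splitting problem.** Deciding $\exists\sigma\in\{0,1\}^m\,\forall b\ \varphi(\sigma,b)$ is $\Sigma_2^P$-complete. Let $V=\{\top\}\cup([m]\times\{0,1\})$, and choose a prime $p=O(m)$ with $p\ge\max(3,m+1)$. An *edge* is a tuple in $V^p$ of one of two forms:

- $((i,0),(i,1),\dots,(i,1))$, for $i\in[m]$;
- $((1,\sigma_1),\dots,(m,\sigma_m),\top,\dots,\top)$, where $\varphi(\sigma,b)$ is false for some $b$.

A *splitting* is a map $g:V\to\{\pm1\}$ that is constant on no edge. We may assume that $g(\top)=1$. Splitting the edges of the first form amounts to choosing an assignment $\sigma$, defined by $g(i,\sigma_i)=1$. An edge of the second form is then monochromatic exactly when it belongs to this $\sigma$. Hence a splitting exists if and only if the quantified formula is true.

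**Construction for $k=2$.** The gate $G$ has the following features, where $j,a\in\{0,\dots,p-1\}$ and $v\in V$.

1. A *context*. This is the tableau of a circuit that verifies an edge $(v_0,\dots,v_{p-1})$, given a witness $b$ when one is needed. Its inputs include the bits $O_{a,v}=[v_a=v]$.
2. Bits $Y_{j,a}$ with $\sum_aY_{j,a}=1$. Write $a_j=\sum_a aY_{j,a}$.
3. For $1\le j\le p-2$, bits $e_j,e'_j$ with $a_{j-1}-2a_j+a_{j+1}=p(e_j-e'_j)$.
4. Product bits $Y_{j,a}O_{a,v}$, and bits $R_{j,v}=\sum_aY_{j,a}O_{a,v}$.
5. Bits $\alpha,\beta$, and product bits $\alpha R_{j,v}$ and $\beta R_{j,v}$.

Every product bit has its slack bit. By item 3, $(a_j)$ is an arithmetic progression modulo $p$. It is therefore constant or a permutation. Define
$$f(x)=1\iff x\in G\ \text{ and }\ (\alpha=\beta\ \text{ or }\ a_0\ne a_1).$$

This function has a CNF that can be written in polynomial time. Tableau and product equations involve at most four bits, and item 2 has the usual encoding. Given item 2, item 3 is expressed by clauses on three $Y$-bits and $e_j,e'_j$, and the sum in item 4 is a disjunction. The last condition forbids $(\alpha\ne\beta)\wedge Y_{0,a}\wedge Y_{1,a}$ for each $a$.

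**A splitting gives two halfspaces.** Define the linear map $\pi(x)_v=\sum_j(\alpha R_{j,v}-\beta R_{j,v})$. For a splitting $g$ and $x\in G$,
$$g\cdot\pi(x)=(\alpha-\beta)\sum_jg(v_{a_j}).$$
The absolute value is $p$ when $\alpha\ne\beta$ and $(a_j)$ is constant. Otherwise it is at most $p-2$. Thus $f=\{x\in G:|g\cdot\pi(x)|\le p-1\}$, which is in $\mathcal I_2$ by Lemma 1.

**Two halfspaces give a splitting.** Suppose that $f=H_1\cap H_2$. Call the features in items 1–4 the *state*, and write points of $G$ as $\langle s,\alpha,\beta\rangle$. A state is *at $v$* if $(a_j)$ is constant and $v_{a_0}=v$. Any two states $s,s'$ at $v$ have the same bits $R$, so
$$\langle s,1,0\rangle+\langle s',0,1\rangle=\langle s,1,1\rangle+\langle s',0,0\rangle .$$
The points on the left are negative, and those on the right are positive.

Fix $s'$ and a halfspace that excludes $\langle s',0,1\rangle$. The *other* halfspace must exclude $\langle s,1,0\rangle$ for every state $s$ at $v$. Color $v$ by that other halfspace. Vertices in no edge are colored arbitrarily.

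Suppose that an edge is monochromatic, with color $H$. Fix a context for it, and fix $(\alpha,\beta)=(1,0)$. Every feature is now an affine function of $(Y,e,e')$. For uniform $a$, consider the two random points given by
$$a_j=a\qquad\text{and}\qquad a_j=(a+j)\bmod p .$$
Whenever item 3 requires $e_j=e'_j$, choose their common value uniformly.

In both distributions, each $Y_{j,a}$ has mean $1/p$. Item 3 then gives $\mathbb E[e_j-e'_j]=0$. Our choice also gives $\mathbb E[e_j+e'_j]=1$. The two distributions therefore have the same mean. However, $H$ excludes the support of the first and contains the support of the second. This contradiction shows that the coloring is a splitting.

**Larger $k$.** Given a CNF $f$, define
$$f^+(x,u,v)=(f(x)\vee u\vee v)\wedge(\neg u\vee\neg v),$$
which also has a polynomial-size CNF. We show that $f\in\mathcal I_k$ if and only if $f^+\in\mathcal I_{k+1}$.

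Given $k$ inequalities for $f$, add $W(u+v)$ to each right-hand side for a large $W$, and append $u+v\le1$. These inequalities define $f^+$.

Conversely, in any representation of $f^+$, some halfspace excludes $(\mathbf 0,1,1)$. Since
$$(x,0,0)+(\mathbf 0,1,1)=(x,0,1)+(\mathbf 0,1,0),$$
that halfspace excludes no point $(x,0,0)$. The other $k$ halfspaces, restricted to $u=v=0$, define $f$. Induction on $k$ completes the proof. ∎
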